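# Exact Intensity Expansions in Multivariate Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of writing the intensity of a multivariate point process as a series of iterated integrals over its infinite past. Thams (2019) approximated the intensity by a sequence of such series, with new kernels at each step, and Thams and Hansen (2021) approximated it in probability by finite sums. We show that a single series represents the intensity exactly. Its kernels are smooth, compactly supported and involve only distinct events. Almost surely, the series converges in $L^1$ on bounded time intervals, and at all times simultaneously if the intensity is left-continuous. The result covers every integrable intensity of a stationary process, without ergodicity or higher moments, and non-stationary processes under a growth condition. We also give a sharp moment condition for convergence in mean, and show that no finite collection of the kernels is identifiable.

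## 1 Introduction

Suppose that we record the spikes of a few neurons in a large network. The firing rate of one of them, given the recorded past, will typically depend nonlinearly on arbitrarily old spikes. It is natural to decompose this rate into a baseline, effects of single spikes, effects of pairs, and so on:

$$\lambda_t=h^0+\sum_{n=1}^{\infty}\sum_{|\alpha|=n}\int_{-\infty}^{t-}\!\!\cdots\int_{-\infty}^{t-}h^{\alpha}(t-s_1,\dots,t-s_n)\,N^{\alpha_1}(\mathrm ds_1)\cdots N^{\alpha_n}(\mathrm ds_n).\tag{1}$$

Does every intensity have such a decomposition?

Theorem 5.1 of (Thams 2019) gives an approximate answer. For each memory length it constructs a series of the form (1), and the sums of these series approach $\lambda_t$ in $L^1(P)$ as the memory grows. The kernels change with the memory length, and no limiting series is obtained. Theorem 1 of (Thams and Hansen 2021) shows, for stationary processes, that finite sums of iterated integrals are dense for convergence in probability. Again, each accuracy requires new kernels.

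In this paper, we prove that Equation (1) holds as an identity. One sequence of smooth, compactly supported kernels gives a series which converges to the intensity along almost every sample path. Like the kernels constructed by Thams, ours vanish on the diagonals, so the $n$'th term is an interaction of $n$ different events. We assume no continuity or fading memory of the intensity as a function of the past.

The main step is to show that interactions of a *single* high order can imitate all interactions of lower order. This is false in mean: for a Poisson process with random rate $\Theta$, a term of order $n$ has conditional mean $c\,\Theta^n$. We nevertheless construct terms of every large order which are close to $1$ with high probability.

Exact expansions are known in other settings. Square integrable Poisson functionals have the Wiener–Itô expansion (Last and Penrose 2011). For marked point processes started at time $0$, (Cohen 2012) gives a chaos representation with respect to a rescaled compensated measure. The expansions of (Hillairet and Réveillac 2022) use uncompensated integrals, but against an underlying Poisson measure rather than the observed process. On finite configurations, (1) is Möbius inversion (Kondratiev and Kuna 2002), and the resulting kernels underlie the factorial moment expansion of (Błaszczyszyn 1995). Those kernels only see the values of a functional on finite configurations, so they cannot represent a general functional of an infinite past.

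Our theorem is closer in spirit to the representation of measurable functions by trigonometric series in (Menshov 1941). The final step of our proof, in which each new term corrects the error of the previous ones, is standard in the theory of universal series (Grosse-Erdmann 1999).

Section 2 fixes the setting, and in Section 3 we prove the expansion. Section 4 treats convergence in mean. In Section 5 we draw consequences for likelihoods and local independence, and Section 6 contains a discussion.

## 2 Point Processes and Iterated Integrals

Throughout, $N=(N^v)_{v\in V}$ is a point process on $\mathbb R$ with a finite mark space $V$. It is **non-exploding** and **simple**: bounded intervals contain finitely many events, and no two events occur at the same time. We write $N(B)$ for the total number of events in $B$.

### 2.1 Time homogeneous processes

The **past** at time $t$ is the configuration of lags and marks

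$$\Pi_t=\sum_{(x,v)\in N,\ x<t}\delta_{(t-x,\,v)}.$$

The space of such configurations carries the $\sigma$-field generated by the counts.

**Definition 2.1.** A real process $\lambda$ is **time homogeneous** if $\lambda_t=F(\Pi_t)$ for all $t$, for some measurable $F$. ∘

For an intensity, this is Assumption 5.11 of (Thams 2019). The definition also covers, for instance, the logarithm of a positive time homogeneous intensity.

**Definition 2.2.** Let $\Delta_n=\{0<s_1<\dots<s_n\}$. A **kernel** of order $n$ is a family $h=(h^\alpha)_{\alpha\in V^n}$ of functions in $C_c^\infty(\Delta_n)$, extended by zero. We write $I^n_t(h)$ for the $n$'th term of (1), and $\mathcal H_n$ for the space of all processes $I^n(h)$. Further, $\mathcal H_0$ denotes the constants, $\mathcal P_n=\mathcal H_0+\dots+\mathcal H_n$ and $\mathcal P=\bigcup_n\mathcal P_n$. ∘

For a process $X$ with locally integrable paths, let $M_\delta X_t=\delta^{-1}\int_{t-\delta}^tX_u\,\mathrm du$. We shall use three elementary properties.

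- **P1.** If $X\in\mathcal H_k$ uses only lags at most $A$, and $Y\in\mathcal H_l$, then $t\mapsto X_tY_{t-A}$ belongs to $\mathcal H_{k+l}$. Indeed, the two factors use disjoint, ordered ranges of lags.
- **P2.** $M_\delta$ maps $\mathcal H_n$ into itself. The new kernel is $\delta^{-1}\int_0^\delta h(s_1-u,\dots,s_n-u)\,\mathrm du$.
- **P3.** If $X\in\mathcal H_n$ uses only lags at most $A$, its paths are smooth, and $|X_t|+|X'_t|$ is at most a constant times $N[t-A,t)^n$.

For $\eta>0$, we let $\kappa_\eta$ denote a smooth function which is $0$ on $(-\infty,\eta/2]$ and $1$ on $[\eta,\infty)$.

### 2.2 A growth condition

Our only assumption on the law of $N$ is that the number of past events in some group of coordinates has a deterministic order of magnitude.

**Assumption 2.3.** *There are a non-empty set $V_0\subseteq V$ and a continuous increasing function $\Phi:[0,\infty)\to(0,\infty)$, with $\Phi(L)\to\infty$ and $\sup_L\Phi(L+1)/\Phi(L)<\infty$, such that $N^\circ=\sum_{v\in V_0}N^v$ satisfies*

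$$\lim_{z\to\infty}\liminf_{L\to\infty}P\big(\Phi(L)/z\le N^\circ[-L,0)\le z\,\Phi(L)\big)=1.$$

**Example 2.4.** Suppose that $N^\circ$ is stationary, has finite mean rate and is almost surely non-zero. By the ergodic theorem, $N^\circ[-L,0)/L$ converges almost surely to the conditional mean $Z$ of $N^\circ[0,1)$ given the invariant $\sigma$-field. On the event $(Z=0)$ all counts have mean zero, so $N^\circ=0$ there. Hence $0<Z<\infty$ almost surely, and the assumption holds with $\Phi(L)=1+L$. ∘

## 3 Exact Intensity Expansion

We state the main results first, and prove them in Sections 3.1 to 3.4. Section 3.5 examines the role of Assumption 2.3.

**Theorem 3.1.** *Suppose that Assumption 2.3 holds, and let $\lambda$ be time homogeneous. There exist $H^n\in\mathcal H_n$, $n\ge0$, such that almost surely:*

*(i) The series $\sum_nH^n_t$ converges absolutely to $\lambda_t$ for Lebesgue-almost every $t\in\mathbb R$.*

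*If the paths of $\lambda$ are locally integrable, as those of an intensity are, the series can be chosen such that also, almost surely:*

*(ii) It converges to $\lambda_t$ at every $t$ with $\lim_{\delta\downarrow0}M_\delta\lambda_t=\lambda_t$. In particular, if $\lambda$ is left-continuous, (1) holds for all $t\in\mathbb R$ simultaneously.*

*(iii) It converges to $\lambda$ in $L^p[-T,T]$ for every $T$ and every $p\in[1,\infty)$ for which the path is locally $p$-integrable.*

*Moreover, for any $d$ one may prescribe $H^0,\dots,H^d$ arbitrarily, and require that $H^n=0$ for all $n>d$ outside a given infinite set.*

For an integrable intensity of a stationary process, (i)–(iii) need no further assumption; see Corollary 3.9. The proof also shows that one order of interaction suffices for approximation.

**Theorem 3.2.** *Suppose that Assumption 2.3 holds, and let $\lambda$ be time homogeneous with locally integrable paths. There exist $G^n\in\mathcal H_n$ such that $\int_{-T}^T|G^n_t-\lambda_t|\,\mathrm dt\to0$ in probability for every $T$.*

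We say that $X^n\to X$ in **ucp** if $\sup_{|t|\le T}|X^n_t-X_t|\to0$ in probability for every $T$. This convergence is metrizable.

### 3.1 Density of finite sums

We begin with a variant of the density theorem of (Thams and Hansen 2021), with smooth kernels and without stationarity.

**Lemma 3.3.** *Let $\lambda_t=F(\Pi_t)$ have locally integrable paths, and let $\delta>0$. Then $M_\delta\lambda$ is a ucp limit of elements of $\mathcal P$. If $F$ vanishes at the empty configuration, these can be taken without constant term.*

*Proof.* By P2, it suffices to approximate $\lambda$ by elements of $\mathcal P$ in the norm of $L^1[-T,T]$, in probability, for each $T$. By truncation, we may assume that $F$ is bounded. Consider the finite measure

$$\mu=\delta_\emptyset+\int_{-T}^TP(\Pi_t\in\cdot\,)\,\mathrm dt.$$

The $\sigma$-field on configurations is generated by countably many maps $\xi\mapsto\int\varphi_i\,\mathrm d\xi$, with $\varphi_i$ kernels of order one. By martingale convergence and density of continuous functions, $F$ is an $L^1(\mu)$-limit of bounded continuous functions of finitely many of these maps. So we may assume that $\lambda_t=f(Y^1_t,\dots,Y^j_t)$, with $f$ continuous and $Y^i\in\mathcal H_1$.

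With probability arbitrarily close to one, the argument of $f$ stays in a fixed compact set for $|t|\le T$. By the Weierstrass theorem, we may therefore assume that $f$ is a polynomial. If $F(\emptyset)=0$, the atom of $\mu$ makes $f(0)$ arbitrarily small, and we subtract it.

Now multiply out each monomial, and group the terms by the set of distinct events involved. This gives a finite sum of iterated integrals, whose integrands are restrictions to $\Delta_k$ of functions in $C_c^\infty((0,\infty)^k)$. Multiplication by $\prod_{i<k}\kappa_\eta(s_{i+1}-s_i)$ turns these into kernels. It changes nothing on $[-T,T]$ unless two events in a fixed bounded interval are within distance $\eta$, and the probability of this tends to zero with $\eta$. □

### 3.2 Selecting a sample size

This section contains the combinatorial core of the proof. Let $\mathbb A$ be a finite alphabet, and let $g$ be a symmetric function on $\mathbb A^n$. For a word $x$ of any length $m$, put

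$$\mathsf Ug(x)=\sum_{D\subseteq\{1,\dots,m\},\ |D|=n}g(x_D).$$

Thus $\mathsf Ug(x)=0$ if $m<n$, and $\mathsf Ug(x)=g(x)$ if $m=n$. We want $\mathsf Ug$ to behave like the indicator of $m=n$.

A word of length $m$ over $q$ letters is **$\gamma$-balanced** if each letter occurs between $(1-\gamma)m/q$ and $(1+\gamma)m/q$ times. A **random word** has independent, uniformly distributed letters. By Hoeffding's inequality, it fails to be $\gamma$-balanced with probability at most

$$2q\exp(-2\gamma^2m/q^2).\tag{2}$$

**Proposition 3.4.** *Let $C>1$ and $\varepsilon\in(0,1)$. There are an alphabet $\mathbb A$ and $\gamma>0$ such that, for all large $n$, some symmetric $g_n:\mathbb A^n\to\mathbb R$ satisfies:*

*(a) $P(|g_n(X)-1|>\varepsilon)\le\varepsilon$ for a random word $X$ of length $n$.*

*(b) $\mathsf Ug_n(x)=0$ for every $\gamma$-balanced word $x$ of length $m$ with $n<m\le Cn$.*

We need three lemmas. The first obtains the cancellation in a short range of lengths, with a root of unity in place of the value $1$. Let $\omega=e^{2\pi i/3}$.

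**Lemma 3.5.** *Let $\eta\in(0,1)$. For all large $n$ there is a symmetric $g:\mathbb Z_3^n\to\mathbb C$ such that*

$$P\big(|g(X)-\omega^{X_1+\dots+X_n}|>\eta\big)\le\eta$$

*for a random word $X$, and such that $\mathsf Ug(x)=0$ whenever $x$ has length $m>n$ and contains each letter at least $m-n$ times.*

*Proof.* A symmetric function is a function of the letter counts $\mathbf a=(a_0,a_1,a_2)$, and we use multi-index notation. For non-zero $z_0,z_1,z_2\in\mathbb C$ with sum zero, let $g_z(\mathbf a)=\mathbf a!\,z^{-\mathbf a}$. If $x$ has counts $\mathbf m$ with $\min_jm_j\ge m-n\ge1$, then

$$\mathsf Ug_z(x)=\mathbf m!\,z^{-\mathbf m}\sum_{|\mathbf k|=m-n}\frac{z^{\mathbf k}}{\mathbf k!}=\mathbf m!\,z^{-\mathbf m}\,\frac{(z_0+z_1+z_2)^{m-n}}{(m-n)!}=0.$$

Here $\mathbf k=\mathbf m-\mathbf a$, and the hypothesis makes the constraint $\mathbf k\le\mathbf m$ redundant. So every linear combination of the $g_z$ has the required cancellation.

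For $u\in\mathbb C$ and large $n$, take $z_j=\omega^{-j}(1-u\omega^{-j}/\sqrt n)$. These numbers sum to zero. Put $\zeta=n^{-1/2}\sum_ja_j\omega^{-j}$ and $\sigma=a_1+2a_2$. Expanding the logarithm, and using $\sum_ja_j\omega^{-2j}=\sqrt n\,\bar\zeta$, we get

$$z^{-\mathbf a}=\omega^\sigma e^{u\zeta}(1+o(1)),$$

uniformly for bounded $\zeta$. Since $\sum_j(a_j-n/3)^2=\frac23n|\zeta|^2$, Stirling's formula gives $\mathbf a!=c_ne^{|\zeta|^2}(1+o(1))$ in the same sense, with $c_n$ depending only on $n$. Consequently, for every finite exponential sum $f(w)=\sum_l\beta_le^{u_lw}$, there is a linear combination $g$ of the $g_z$ with

$$g(\mathbf a)=\omega^\sigma e^{|\zeta|^2}f(\zeta)+o(1),\tag{3}$$

uniformly for bounded $\zeta$.

For a random word, $\zeta$ converges in distribution to a standard complex Gaussian. Choose a finite union $K$ of pairwise disjoint closed squares with Gaussian measure greater than $1-\eta$. Take the squares so small that $|e^{|w|^2-|w_0|^2}-1|\le\eta/4$ on each square, where $w_0$ is its centre.

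The function which equals $e^{-|w_0|^2}$ near each square is holomorphic in a neighbourhood of $K$, and $\mathbb C\setminus K$ is connected. By Runge's theorem (Rudin 1987, Chapter 13), it is a uniform limit of polynomials on $K$. Polynomials are in turn locally uniform limits of exponential sums, because $(e^{uw}-1)/u\to w$ as $u\to0$. Hence some exponential sum satisfies $|e^{|w|^2}f(w)-1|\le\eta/2$ on $K$. Since $P(\zeta\in K)>1-\eta$ for large $n$, the lemma follows from (3). □

Summing over the characters of a finite group replaces the root of unity by $1$.

**Lemma 3.6.** *Let $\varepsilon\in(0,1)$. There is an $r$ such that, with $\mathbb B=\mathbb Z_3^r\times\{0,1\}$ and for all large $n$, some symmetric $g^*_n:\mathbb B^n\to\mathbb R$ satisfies $P(|g^*_n(X)-1|>\varepsilon)\le\varepsilon$ for a random word $X$, and $\mathsf Ug^*_n(x)=0$ for every $\frac14$-balanced word of length $n<m\le4n/3$.*

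*Proof.* Choose $r$ with $3^{-r}\le\varepsilon/2$, and take $g$ from Lemma 3.5 with $\eta=3^{-r}\varepsilon/2$. We call the last coordinate of a letter its **bit**, and ignore it in this proof. Put

$$g^*_n(x)=-\operatorname{Re}\sum_{y\in\mathbb Z_3^r\setminus\{0\}}g\big(\langle y,x_1\rangle,\dots,\langle y,x_n\rangle\big).$$

For $y\ne0$, the letters $\langle y,X_i\rangle$ form a random word over $\mathbb Z_3$. With probability at least $1-\varepsilon/2$, the value $g^*_n(X)$ is therefore within $\varepsilon/2$ of

$$-\sum_{y\ne0}\omega^{\langle y,X_1+\dots+X_n\rangle}=1-3^r\,\mathbb 1_{X_1+\dots+X_n=0}.$$

The right hand side equals $1$ with probability $1-3^{-r}$.

If $x$ is $\frac14$-balanced and $m\le4n/3$, each value of $\langle y,x_i\rangle$ occurs at least $m/4\ge m-n$ times. So the cancellation follows from Lemma 3.5. □

The third lemma creates cancellation at distant lengths, by changing a function only on unbalanced words. Its weights are those of the classical Hahn polynomials (Karlin and McGregor 1961).

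**Lemma 3.7.** *Let $g:\mathbb B^n\to\mathbb R$ be symmetric, and let $R\ge n$ be an integer. There is a symmetric $g^R$ which agrees with $g$ on $\frac18$-balanced words, and such that $\mathsf Ug^R(x)=0$ whenever $x$ has length $m>2R-3n/4$ and neither bit occurs more than $R$ times in $x$.*

*Proof.* For a word of length $n$ with $k$ bits equal to one, let

$$w=(-1)^k(R-k)!\,(R-n+k)!.$$

Let $q=|\mathbb B|$. On $\frac18$-balanced words, each of the $q$ letter counts lies in an interval of length $n/(4q)$. By Lagrange interpolation in each variable, there is a polynomial $Q$ in the counts, of total degree at most $n/4$, which equals $g/w$ on these words. We put $g^R=wQ$.

The polynomial $Q$ is a linear combination of products $\prod_i\binom{a_i}{t_i}$ with $\sum_it_i\le n/4$. Evaluated at $x_D$, such a product counts the subsets $E\subseteq D$ with letter counts $(t_i)$. It thus suffices to show that

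$$\sum_{D\supseteq E,\ |D|=n}w(x_D)=0\tag{4}$$

for every $E\subseteq\{1,\dots,m\}$ with $|E|\le n/4$.

Let $m_0,m_1$ be the bit counts of $x$, let $e_0,e_1$ be those of $x_E$, and write $(y)_j$ for the falling factorial. The number of sets $D$ in (4) with $k$ bits equal to one is

$$\binom{m_1}{k}\binom{m_0}{n-k}\frac{(k)_{e_1}(n-k)_{e_0}}{(m_1)_{e_1}(m_0)_{e_0}}.$$

For integers $0\le k,l\le R$, we have $\binom lk(R-k)!=\frac{l!}{k!}(R-k)_{R-l}$, both sides being zero when $k>l$. So the sum in (4) is a constant times

$$\sum_{k=0}^n(-1)^k\binom nk\,(k)_{e_1}(n-k)_{e_0}(R-k)_{R-m_1}(R-n+k)_{R-m_0}.$$

This is an $n$'th finite difference of a polynomial in $k$ of degree $|E|+2R-m<n$, and hence it vanishes. □

We now multiply several of these functions, each responsible for its own range of lengths.

*Proof of Proposition 3.4.* Let $B=\lceil2C\rceil$. Choose $\varepsilon'>0$ with $(B+1)\varepsilon'\le\varepsilon/2$ and $(1+\varepsilon')^{B+1}\le1+\varepsilon$. Take $\mathbb B$ and $g^*_\nu$ from Lemma 3.6 with accuracy $\varepsilon'$, and let $q=|\mathbb B|$ and $\theta=1/(32q)$. The constant $\gamma\le1/96$ will be small in terms of $C$ and $q$.

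Let $g^{(0)}_\nu=g^*_\nu$. For $1\le i\le B$, let $g^{(i)}_\nu$ be the modification of $g^*_\nu$ from Lemma 3.7 with $R=\lceil(i+3)\nu/4\rceil$.

Let $\mathbb A=\mathbb B\times\{0,\dots,B\}$. The last coordinate splits a word $x$ over $\mathbb A$ into words $x^0,\dots,x^B$ over $\mathbb B$. Call $(n_0,\dots,n_B)$ admissible if its sum is $n$ and each entry lies between $(1-\gamma)n/(B+1)$ and $(1+\gamma)n/(B+1)$. For $x$ of length $n$, define

$$g_n(x)=\prod_{i=0}^Bg^{(i)}_{n_i}(x^i)$$

if the lengths $n_i$ of the $x^i$ are admissible, and $g_n(x)=0$ otherwise. For a word of any length, we then have

$$\mathsf Ug_n(x)=\sum_{(n_i)\text{ admissible}}\ \prod_{i=0}^B\mathsf Ug^{(i)}_{n_i}(x^i).\tag{5}$$

If $x$ is $\gamma$-balanced, each $x^i$ is $3\gamma$-balanced.

To prove (a), note that a random word of length $n$ is $\gamma$-balanced with probability tending to one. In that case its lengths are admissible, and $g_n(X)=\prod_ig^*_{n_i}(X^i)$. Given the last coordinates, the $X^i$ are random words. So (a) follows from Lemma 3.6 and the choice of $\varepsilon'$.

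To prove (b), let $x$ be $\gamma$-balanced of length $m=\rho n$, with $1<\rho\le C$. Let $m_i$ be the length of $x^i$, and fix an admissible $(n_i)$. Then

$$(1-3\gamma)\rho\le m_i/n_i\le(1+3\gamma)\rho\quad\text{for all }i.$$

We show that some factor in the corresponding term of (5) is zero.

- *Suppose that $\rho\le1+\theta$.* Since $m>n$, some $i$ has $m_i>n_i$, and $m_i\le(1+2\theta)n_i$ if $\gamma$ is small. In any subword of $x^i$ of length $n_i$, each letter occurs between $(1-3\gamma-2\theta q)n_i/q$ and $(1+3\gamma)(1+2\theta)n_i/q$ times. All these subwords are thus $\frac18$-balanced, and $\mathsf Ug^{(i)}_{n_i}(x^i)=\mathsf Ug^*_{n_i}(x^i)=0$ by Lemma 3.6.
- *Suppose that $1+\theta\le\rho\le1.3$.* For small $\gamma$ we have $1<m_0/n_0\le4/3$, and the factor with $i=0$ vanishes by Lemma 3.6.
- *Suppose that $1.3\le\rho\le C$.* Choose $1\le i\le B$ with $i/2+0.8\le\rho\le i/2+1.3$. Each bit occurs at most $(1+3\gamma)m_i/2$ times in $x^i$. By Lemma 3.7, the $i$'th factor vanishes if $m_i>(i/2+0.75)n_i+2$ and $(1+3\gamma)m_i\le(i/2+1.5)n_i$. Both inequalities hold for small $\gamma$ and large $n$. □

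### 3.3 The constant as an interaction of high order

We transfer Proposition 3.4 to the point process. Roughly, each past event tests whether exactly $n-1$ events have occurred after it. Precisely one event passes this test, so the sum of the tests is $1$.

Let $\mathcal H_n^\circ\subseteq\mathcal H_n$ be given by the kernels with $h^\alpha=0$ unless some entry of $\alpha$ is in $V_0$.

**Proposition 3.8.** *Under Assumption 2.3, there are $W^n\in\mathcal H_n^\circ$ with $W^n\to1$ in ucp.*

*Proof.* We use only the events of $N^\circ$. Fix $T>0$ and $\varepsilon\in(0,1)$. It suffices to find, for every large $n$, some $W\in\mathcal H_n^\circ$ with

$$P\Big(\sup_{|t|\le T}|W_t-1|>\varepsilon\Big)\le7\varepsilon.\tag{6}$$

*The window.* Choose an integer $K$ with $P(N^\circ[-T-2,T]>K)\le\varepsilon$. Choose $z$ such that the limes inferior in Assumption 2.3 exceeds $1-\varepsilon$. For large $n$, take $L=L_n$ with $\Phi(L)=2zn$, and let $J=[-L-2T-1,T]$. Note that $L_n\to\infty$ and $\Phi(L+2T+1)=O(n)$. Hence there is a $C>1$, not depending on $n$, such that the event

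$$\Omega_0=\big(N^\circ[-T-2,T]\le K,\ \ N^\circ[-L,-T-2)\ge n,\ \ N^\circ(J)\le C(n-1)\big)$$

has probability at least $1-3\varepsilon$ for large $n$. Apply Proposition 3.4 with this $C$ and accuracy $\varepsilon/(K+1)$. Fix a large $n$, and write $g=g_{n-1}$.

*The kernel.* Only countably many numbers occur with positive probability as a distance between two events. We can therefore choose $\eta>0$ such that almost surely no such distance lies in $\eta\mathbb Z$, and such that the events in $J$ are more than $\eta$ apart with probability at least $1-\varepsilon$. Next choose a smooth $\chi$ which vanishes near $\eta\mathbb Z$ and which, with probability at least $1-\varepsilon$, equals $1$ at all distances between distinct events in $J$. Let $\Omega_1$ be the intersection of these two events with $\Omega_0$. Then $P(\Omega_1)\ge1-5\varepsilon$.

Let $\varphi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\psi$ be smooth, equal to $1$ on $(-\infty,L+T]$ and to $0$ on $[L+T+1,\infty)$. Given a labelling $c:[0,\infty)\to\mathbb A$ which is constant on each cell $[k\eta,(k+1)\eta)$, define on $\Delta_n$

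$$h(s)=\varphi(s_1)\,\psi(s_n)\,g\big(c(s_n-s_1),\dots,c(s_n-s_{n-1})\big)\prod_{i<n}\chi(s_n-s_i)\,\kappa_\eta(s_{i+1}-s_i).$$

The factors $\chi$ remove the discontinuities of $c$, so $h\in C_c^\infty(\Delta_n)$. Let $W$ be the iterated integral with $h^\alpha=h$ for $\alpha\in V_0^n$, and $h^\alpha=0$ otherwise.

*Evaluation.* Let $x_1<\dots<x_m$ be the events in $J$, and let $j(t)$ be the number of them before time $t$. For $i\le j\le m$, put

$$Y_{ij}=\mathsf Ug\big(c(x_{i+1}-x_i),\dots,c(x_j-x_i)\big).$$

Write $\varphi(s_1)=\int_1^2\varphi'(u)\mathbb 1_{s_1>u}\,\mathrm du$, and group the tuples of events by their oldest member. On $\Omega_1$, this gives

$$W_t=\int_1^2\varphi'(u)\sum_{i\le j(t-u)}\psi(t-x_i)\,Y_{i,j(t-u)}\,\mathrm du,\qquad|t|\le T.\tag{7}$$

By the definition of $\Omega_0$, each index $j=j(t-u)$ in (7) satisfies $\max(n,m-K)\le j\le m$ and $x_{j-n+1}\ge-L$. In particular, $\psi(t-x_{j-n+1})=1$.

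*The labelling.* Now draw the labels of the cells independently and uniformly, independently of $N$. Condition on a realization of $N$ in $\Omega_1$. For fixed $i$, the distances $x_l-x_i$ lie in different cells, so the argument of each $Y_{ij}$ is a random word. There are three cases.

- If $j-i<n-1$, then $Y_{ij}=0$.
- If $j-i>n-1$, then $Y_{ij}=0$ whenever its argument is $\gamma$-balanced. There are at most $(Cn)^2$ such pairs. By (2), for large $n$ all these $Y_{ij}$ vanish with probability at least $1-\varepsilon$.
- At most $K+1$ pairs with $j-i=n-1$ occur in (7). With probability at least $1-\varepsilon$, all of them satisfy $|Y_{ij}-1|\le\varepsilon$.

When these statements hold, (7) gives $\sup_{|t|\le T}|W_t-1|\le\varepsilon$. Thus (6) holds on average over the labelling, and hence for some deterministic labelling. □

### 3.4 Construction of the series

Let $\mathcal C$ be the set of continuous processes whose ucp distance to $\mathcal H_n^\circ$ tends to zero as $n\to\infty$. This is a closed linear space.

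If $X\in\mathcal H_k$ uses lags at most $A$, then $t\mapsto X_tW^{n-k}_{t-A}$ belongs to $\mathcal H_n^\circ$ by P1, and it converges to $X$ by Proposition 3.8. So $\mathcal P\subseteq\mathcal C$. By Lemma 3.3, also $M_\delta X\in\mathcal C$ for every time homogeneous $X$ with locally integrable paths.

*Proof of Theorem 3.2.* We have $M_\delta\lambda\in\mathcal C$, and $M_\delta\lambda\to\lambda$ in every $L^1[-T,T]$ as $\delta\downarrow0$. Let $\delta$ tend to zero sufficiently slowly with $n$. □

*Proof of Theorem 3.1.* Choose $X^k\in\mathcal C$ with

$$\mathbb E\int_{-k}^k\big(|X^k_t-\lambda_t|\wedge1\big)\,\mathrm dt\le2^{-k}.\tag{8}$$

If $\lambda$ is locally integrable, we take $X^k=M_{\delta_k}\lambda$ with $\delta_k\downarrow0$. In general, we apply $M_{\delta_k}$ to a truncation of $\lambda$ at a sufficiently high level.

Let $S^0=H^0+\dots+H^d$ be the prescribed initial sum, and let $n_0=d$. Suppose that $S^{k-1}\in\mathcal P_{n_{k-1}}$ has been constructed. Since $X^k-S^{k-1}\in\mathcal C$, we can choose $n_k>n_{k-1}$ in the given infinite set, and $H^{n_k}\in\mathcal H^\circ_{n_k}$, such that $S^k=S^{k-1}+H^{n_k}$ satisfies

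$$P\Big(\sup_{|t|\le k}|S^k_t-X^k_t|>2^{-k}\Big)\le2^{-k}.\tag{9}$$

All other terms are set to zero, so every partial sum of order at least $d$ is one of the $S^k$.

By the Borel–Cantelli lemma, almost surely $\sum_k\sup_{|t|\le T}|S^k_t-X^k_t|<\infty$ for every $T$. By (8), almost surely $\sum_k|X^k_t-\lambda_t|<\infty$ for almost every $t$. Hence $\sum_k|S^k_t-\lambda_t|<\infty$ for almost every $t$, which proves (i).

In the locally integrable case, $S^k-M_{\delta_k}\lambda\to0$ locally uniformly. This gives (ii). It also gives (iii), because the moving averages of a locally $p$-integrable function converge to it locally in $L^p$. □

### 3.5 The role of the growth condition

For intensities of stationary processes, the hypotheses of (Thams 2019, Theorem 5.1) are already enough.

**Corollary 3.9.** *Let $N$ be stationary, and let $\lambda$ be a time homogeneous intensity of $N^b$ with $\mathbb E\lambda_0<\infty$. Then some series satisfies (i)–(iii) of Theorem 3.1. For each fixed $t$, it converges absolutely to $\lambda_t$ almost surely.*

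*Proof.* The process $\mathbb 1_{N^b(-\infty,t)=0}$ is predictable. Hence

$$\mathbb E\int\mathbb 1_{N^b(-\infty,t)=0}\,\lambda_t\,\mathrm dt=P(N^b\text{ has a first event}),$$

which is zero by stationarity. So on $(N^b=0)$, we have $\lambda_t=0$ for almost every $t$, and the zero series satisfies (i)–(iii) there.

If $P(N^b\ne0)>0$, apply Theorem 3.1 conditionally on this invariant event, with $V_0=\{b\}$, $d=0$ and $H^0=0$. This is permitted by Example 2.4. The terms constructed lie in $\mathcal H_n^\circ$, so they vanish on $(N^b=0)$. The last claim follows from (i), Fubini's theorem and stationarity. □

For general time homogeneous processes, some condition on $N$ is needed.

**Example 3.10.** Toss a fair coin, and let $N$ be a Poisson process with rate either $e^{-|t|}$ or $1$. Let $\lambda_t$ be the indicator that the past is infinite, and suppose that (i) holds. In the first case, the past at time $t$ has exactly $n$ events with positive probability, and their lags then have a positive density on $\Delta_n$. By induction on $n$, all kernels vanish. But $\lambda=1$ in the second case, which is a contradiction. ∘

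The obstruction disappears if the same event may enter an integral several times. The problem is then much easier, since a term of low order can be placed on a diagonal.

**Proposition 3.11.** *If kernels in $C_c^\infty((0,\infty)^n)$ are allowed, then (i)–(iii) of Theorem 3.1 hold without Assumption 2.3.*

*Proof.* Take $H^0=F(\emptyset)$ and subtract it from $\lambda$. Lemma 3.3 then gives approximations without constant term.

Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Multiplying a kernel of order $k\ge1$ by $\prod_{j=k+1}^n\chi((s_j-s_k)/\eta)$, with $\eta$ small, gives a kernel of order $n$. The two iterated integrals agree on $[-T,T]$ with probability tending to one as $\eta\downarrow0$. This replaces Proposition 3.8 in the construction of Section 3.4. □

## 4 Convergence in Mean

Theorem 3.1 concerns sample paths. When do the partial sums also converge in $L^p(P)$? In this section $N$ is stationary, $\|\cdot\|_p$ is the norm of $L^p(P)$, and $\beta_k=\|N[0,1)\|_k$.

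**Theorem 4.1.** *Let $N$ be stationary, ergodic and non-zero. Suppose that all $\beta_k$ are finite and*

$$\sum_{k=1}^\infty\beta_k^{-1/2}=\infty.\tag{10}$$

*Let $\lambda$ be time homogeneous with $\lambda_0\in L^p(P)$, where $1\le p<\infty$, and put $e_n=\inf_{Y\in\mathcal P_n}\|\lambda_0-Y_0\|_p$. Then $e_n\to0$, and:*

*(a) The series of Theorem 3.1 can be chosen to converge also in $L^p(P)$, for every $t$.*

*(b) For any positive numbers $\varepsilon_n$, there is a series, possibly different from that in (a), with $\|\lambda_t-\sum_{k\le n}H^k_t\|_p\le e_n+\varepsilon_n$ for all $n$ and $t$.*

Condition (10) holds if $\mathbb E\exp(c\sqrt{N[0,1)})<\infty$ for some $c>0$, since then $\beta_k=O(k^2)$. We prove the theorem in Section 4.1, and show in Section 4.2 that (10) is sharp and that ergodicity cannot be dropped.

### 4.1 Density in $L^p(P)$

We use Carleman's criterion for the half-line (Schmüdgen 2017, Chapter 4): two finite positive measures on $[0,\infty)$ with the same finite moments $m_j$, $j\ge0$, coincide if $\sum_{j\ge1}m_j^{-1/(2j)}=\infty$. The passage from determinacy to density is classical (Berg and Christensen 1981), and moment conditions of this type for point processes go back to (Lenard 1973).

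*Proof of Theorem 4.1.* We first show that $e_n\to0$. Let $G\in L^{p'}(P)$ be $\sigma(\Pi_0)$-measurable, with $p'$ the conjugate exponent, and suppose that $\mathbb E[GY_0]=0$ for all $Y\in\mathcal P$. By the Hahn–Banach theorem, it suffices to show that $G=0$.

Fix $L$ and let $K=N(-L,0)$. For a bounded measurable $f$ on $(\Delta_k\cap(0,L)^k)\times V^k$, we have

$$\|I^k_0(f)\|_p^p\le\mathbb E\big[K^{k(p-1)}I^k_0(|f|^p)\big].$$

The right hand side is the integral of $|f|^p$ against a finite measure, and smooth compactly supported functions are dense in $L^p$ of that measure. So $G$ is orthogonal to all such $I^k_0(f)$.

The product $K^jI^k_0(f)$ is a finite sum of integrals of the same kind, as one sees by grouping terms by the distinct events involved. Thus, with $Z=G\,I^k_0(f)$, the measures $\mathbb E[Z^+;K\in\cdot\,]$ and $\mathbb E[Z^-;K\in\cdot\,]$ have the same moments. By Hölder's inequality, their $j$'th moment is at most

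$$\|G\|_{p'}\,\|I_0^k(f)\|_{2p}\,\big(\lceil L\rceil\beta_{rj}\big)^j,\qquad r=\lceil2p\rceil.$$

Since $\beta_k$ is non-decreasing, (10) implies $\sum_j\beta_{rj}^{-1/2}=\infty$. The two measures therefore coincide, and $\mathbb E[G\,I^k_0(f);K=k]=0$.

On $(K=k)$, the variable $I^k_0(f)$ is an arbitrary bounded measurable function of the events in $(-L,0)$. As $k\ge0$ is arbitrary, $G$ has conditional mean zero given these events. Letting $L\to\infty$ gives $G=0$.

We next show that, at time $0$, the space $\mathcal H_n$ is $L^p$-dense in $\mathcal P_n$. Take $\varphi\in C_c^\infty(0,1)$ with integral one. For $l\ge1$, define $W^L\in\mathcal H_l$ by

$$W^L_t=\prod_{j=0}^{l-1}\frac1{\beta_1L}\int\varphi\Big(\frac{t-s}L-j\Big)N(\mathrm ds).$$

By the mean ergodic theorem, and uniform approximation of $\varphi$ by step functions, each factor tends to $1$ in every $L^r(P)$, $r<\infty$, as $L\to\infty$. If $X\in\mathcal H_k$ uses lags at most $A$, then $X_0W^L_{-A}\to X_0$ in $L^p(P)$. The claim follows from P1 with $l=n-k$.

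To prove (b), choose $Y^n\in\mathcal P_n$ with $\|\lambda_0-Y^n_0\|_p\le e_n+\varepsilon_n/2$. Then choose $H^n\in\mathcal H_n$ recursively within distance $\varepsilon_n/2$ of $Y^n-\sum_{k<n}H^k$. Stationarity gives the bound for all $t$.

To prove (a), let $X$ be time homogeneous with $X_0\in L^p(P)$. By the first two steps, there are $G^n\in\mathcal H_n$ with $\|X_0-G^n_0\|_p\to0$. By stationarity,

$$\Big\|\sup_{|t|\le T}|M_\delta X_t-M_\delta G^n_t|\Big\|_p\le\frac{2T+\delta}{\delta}\,\|X_0-G^n_0\|_p\to0.$$

So the distance from $M_\delta X$ to $\mathcal H_n$ tends to zero in this stronger seminorm. The same holds for $Y\in\mathcal P$, because $M_\delta Y\to Y$ in that seminorm by P3.

In the proof of Theorem 3.1, with $V_0=V$, we may thus require $\|\sup_{|t|\le k}|S^k_t-X^k_t|\|_p\le4^{-k}$, which implies (9). Finally,

$$\|M_\delta\lambda_0-\lambda_0\|_p^p=\mathbb E\int_0^1|M_\delta\lambda_t-\lambda_t|^p\,\mathrm dt\to0$$

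by dominated convergence. Hence $S^k_t\to\lambda_t$ in $L^p(P)$. □

### 4.2 Sharpness

**Proposition 4.2.** *Let $(b_k)$ be positive and non-decreasing, with $\sum_kb_k^{-1/2}<\infty$. There is a stationary ergodic process $(N^1,N^2)$ with $\beta_k=O(b_k)$, such that $N^2$ has a time homogeneous intensity $1\le\lambda\le2$ with*

$$\inf_{Y\in\mathcal P}\|\lambda_0-Y_0\|_1>0.$$

*This remains true if all bounded measurable kernels of bounded support are allowed.*

*Proof.* We start from the infinite convolution used in the Denjoy–Carleman theorem (Hörmander 1990, Section 1.3). Put $a_j=b_{\lceil j/4\rceil}^{-1/2}$, take $R>\sum_ja_j$, and let

$$\psi(x)=\cos(Rx)\prod_{j\ge1}\frac{\sin(a_jx)}{a_jx}.$$

We have $|\psi|\le1$, and the first $2k+2$ factors of the product give $|\psi(x)|\le b_1b_k^k|x|^{-2k-2}$ for $k\ge1$. Further, $\psi$ is the characteristic function of a law with no mass near zero. That law has a smooth density vanishing near zero, so all moments of $\psi(x)\,\mathrm dx$ vanish.

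Let $X$ have density proportional to $|\psi|$. Put $\Lambda=X^2$ and $s(\Lambda)=\operatorname{sign}\psi(\sqrt\Lambda)$. Then

$$\|\Lambda\|_k=O(b_k),\qquad\mathbb E[s(\Lambda)\Lambda^k]=0\quad\text{for all }k\ge0.\tag{11}$$

Let $(\Lambda_j)_{j\in\mathbb Z}$ be independent copies of $\Lambda$, and let $\tau$ be uniform on $[0,1)$ and independent of them. Given these variables, let $N^1$ be Poisson with rate $\Lambda_j$ on $[j-\tau,j+1-\tau)$. Given all of this, let $N^2$ be Poisson with rate

$$\lambda_t=1+\mathbb 1_{N^1[t-1,t)=0}.$$

The process is a factor of the unit-height suspension of an i.i.d. sequence, and so it is stationary and ergodic. A Poisson variable of mean $y$ has $k$'th moment at most $(y+k)^k$. Also, $kb_k^{-1/2}$ is bounded, so $k=O(b_k)$. It follows that $\beta_k=O(b_k)$.

Let $\phi(u)=\mathbb E[s(\Lambda)e^{-u\Lambda}]$. By uniqueness and analyticity of Laplace transforms, $\phi(u)\ne0$ for almost every $u>0$. Define

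$$G=s(\Lambda_0)\,\operatorname{sign}\phi(\tau)\;\mathbb 1_{N^2[-\tau,0)=0}\,\exp\Big(\int_{-\tau}^0\lambda_t\,\mathrm dt\Big),$$

so that $|G|\le e^2$.

Let $Y$ be a finite sum of iterated integrals with bounded kernels of bounded support. Let $\tilde Y$ be $Y_0$ computed after deleting the events of $N^2$ in $[-\tau,0)$. Integrating out those events gives

$$\mathbb E[GY_0]=\mathbb E\big[s(\Lambda_0)\operatorname{sign}\phi(\tau)\,\tilde Y\big].$$

The variable $\Lambda_0$ is independent of $\tau$ and the events before $-\tau$. Given all three, the mean of $\tilde Y$ is a polynomial in $\Lambda_0$, by the formula for Poisson factorial moments. So $\mathbb E[GY_0]=0$ by (11).

On the other hand,

$$\mathbb E[G\lambda_0]=\int_0^1|\phi(u)|\,\mathbb E\big[e^{-(1-u)\Lambda}\big]\,\mathrm du>0.$$

Hence $\|\lambda_0-Y_0\|_1\ge e^{-2}\,\mathbb E[G\lambda_0]$ for every $Y$. □

In particular, truncating the series of (Thams 2019) at a finite order need not give approximation in $L^1(P)$, even for a bounded intensity with finite memory.

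**Example 4.3.** Let $N$ be Poisson with a random rate $\Theta$, uniform on $[1,2]$, so that (10) holds. The rate is a function of the past, and so $\lambda=1+\mathbb 1_{\Theta>3/2}$ is time homogeneous. It is the intensity, given $N$, of a further coordinate firing at this rate.

For $H^n\in\mathcal H_n$, we have $\mathbb E[H^n_0\mid\Theta]=c_n\Theta^n$. If $\sum_nH^n_0$ converged to $\lambda_0$ in $L^1(P)$, then $\sum_nc_n\theta^n$ would converge in $L^1[1,2]$ to a non-constant step function. Its radius of convergence would be at least $2$, making the sum analytic on $(1,2)$. This is impossible. Still, Theorem 3.1 provides a series which almost surely converges to $\lambda$ at all times. ∘

## 5 Likelihoods and Local Independence

The expansion was introduced in (Thams 2019) in order to fit intensities by maximum likelihood and to test local independence. We record one consequence for each purpose.

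The log-likelihood of a candidate intensity $X$ for $N^b$ is

$$\ell_T(X)=\int_0^T\log X_t\,N^b(\mathrm dt)-\int_0^TX_t\,\mathrm dt.$$

Convergence in probability at fixed times does not control the time integral. The pathwise convergence of Theorem 3.1 controls both terms.

**Corollary 5.1.** *Let $\lambda$ be a predictable, time homogeneous intensity of $N^b$, and let $\lambda^{(n)}=\sum_{k\le n}H^k$ be the partial sums of a series satisfying (i)–(iii). Almost surely, for every $T$, the log-likelihood $\ell_T(\lambda^{(n)})$ is defined for large $n$ and converges to $\ell_T(\lambda)$. The same holds for the positive parts of $\lambda^{(n)}$.*

*Proof.* Let $E$ be the predictable set on which either $\lambda_t=0$ or $\lambda^{(n)}_t\not\to\lambda_t$. By (i),

$$\mathbb E\int\mathbb 1_E\,N^b(\mathrm dt)=\mathbb E\int\mathbb 1_E\,\lambda_t\,\mathrm dt=0.$$

So $\lambda^{(n)}_t\to\lambda_t>0$ at each of the finitely many events of $N^b$ in $[0,T]$. The time integral converges by (iii). □

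Now let $N$ be stationary, with all coordinates almost surely non-zero and of finite mean rate. Suppose that $N^b$ has a time homogeneous intensity $\lambda^b$. For non-empty $D\subseteq V$, let $\lambda^{b,D}_t$ be the conditional mean of $\lambda^b_t$ given the past of the coordinates in $D$. By stationarity, it has a version which is time homogeneous with respect to those coordinates.

We write $A\not\to b\mid C$, for **local independence**, if $\lambda^{b,A\cup C}_t=\lambda^{b,C}_t$ almost surely for each $t$. By an expansion we mean a series satisfying (i).

**Corollary 5.2.** *Let $C$ be non-empty. Then $A\not\to b\mid C$ if and only if $\lambda^{b,A\cup C}$ has some expansion in which all kernels involving a mark outside $C$ vanish. Whether or not $A\not\to b\mid C$, the kernels up to any fixed order in an expansion of $\lambda^{b,A\cup C}$ can be chosen arbitrarily.*

*Proof.* Under local independence, apply Theorem 3.1 to $\lambda^{b,C}$ and the coordinates in $C$. Conversely, by stationarity an expansion converges almost surely at each fixed time. If it uses only marks in $C$, then $\lambda^{b,A\cup C}_t$ is a function of the past of those coordinates, and it equals $\lambda^{b,C}_t$ by the tower property. The last claim is the final part of Theorem 3.1. □

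Thus the first and second order kernels in a test of local independence must be understood as parameters of a fitted finite-order model. The identity (1) does not determine them.

## 6 Discussion

We have shown that a time homogeneous intensity is the exact sum of one series of smooth interactions between distinct events. This holds for every integrable intensity of a stationary process, and for non-stationary processes under Assumption 2.3. If repeated events are allowed, it holds for every simple, non-exploding process. For ergodic processes, (10) is the sharp condition on moment growth under which the series can always be made to converge in mean.

Two questions remain. First, Example 3.10 shows that some condition on the process is needed for interactions between distinct events, but we do not know whether an almost surely infinite past is sufficient. Second, our result is an existence theorem. The kernels depend on the law of the process and rely on large cancellations, and we have given no bounds on their size, nor on the order needed for a given accuracy.
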